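\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ueps}{\underline{\varepsilon}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Short Proofs for Near Optimal Shortest Path Routing with Stochastic and Adversarial Link States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online shortest path routing over $n$ links, with paths of at most $k$ links, when the source does not know whether the link states are stochastic or adversarial. The main result of Zhou, Cheng and Wu says that their algorithm AOSPR-EXP3++ has regret at most $4k\sqrt{tn\ln n}$ against an adversary and of order $\ln^3t$ on stochastic links. We prove both rates without gap estimation. Under one deterministic exploration schedule, the weight of a suboptimal path is bounded by a single exponential moment. This gives the stated leading term and allows tied optimal paths. Our schedule and additive constant differ from the published ones, and two counterexamples show that neither of those can be kept in general. We also give a second short proof, for an algorithm regularized by $\sqrt{x(1-x)}$. One scalar inequality yields regret at most $4\sqrt{knt}$ in every regime, and at most $18nk(1+\ln t)/\delta_{\min}$ on stochastic links when a unique optimal path leads by $\delta_{\min}$.
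\end{abstract}

\begin{IEEEkeywords}
Shortest path routing, online learning, semi-bandit feedback, stochastic and adversarial multi-armed bandits
\end{IEEEkeywords}

\section{Introduction}
A source that performs shortest path routing (SPR) has to commit to a path before it knows the link delays, and it measures only the links that it uses. The delays may fluctuate around fixed means, or an attacker may set them. These situations correspond to the stochastic and the adversarial multi-armed bandit (MAB) problems, in which the best possible regrets after $t$ slots have order $\ln t$ \cite{LR85} and $\sqrt t$ \cite{ACFS02}. The source seldom knows which situation it faces, so one protocol should do well in both.

Zhou, Cheng and Wu \cite{ZCW16} proposed such a protocol, AOSPR-EXP3++. It mixes exponential weights on paths with forced exploration of links. Their main result is a pair of bounds for this algorithm: a root-$t$ bound in the adversarial regime \cite[Thm.~1]{ZCW16} and a $\ln^3t$ bound in the stochastic regime \cite[Thm.~4]{ZCW16}. For the second bound they estimate the gap of every link, tune its exploration rate by the estimate, and control the resulting feedback with Bernstein's inequality for martingales.

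In this paper, we observe that the estimates are not needed. The stochastic bound already writes off the first $\exp(1/\Delta^2)$ slots, where $\Delta$ is the gap. After those slots $\ln t\ge1/\Delta^2$. Hence the fixed rate $\ln^2t/t$ is at least the rate $\ln t/(t\Delta^2)$ that one would choose with knowledge of $\Delta$. Our contributions are the following.

\emph{1)} We prove both rates for AOSPR-EXP3++ with this fixed schedule (Theorems 1 and 2). The stochastic proof rests on the inequality $\exp(y)\le1+y+y^2$ for $y\le1$. It needs no tail bound, no convex analysis and no uniqueness of the optimal path. The same calculation handles the published schedule under a condition on the covering paths (Theorem 3), and contaminated links (Theorem 4).

\emph{2)} We show that \cite[Thm.~4]{ZCW16} is false as printed (Proposition 1). Its schedule can cost $\Omega(\sqrt t)$ on four deterministic links, and its additive term is too small for every schedule. Theorem 2 amends exactly these two items and keeps the leading term.

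\emph{3)} We show that a different algorithm beats the printed bounds, with no large additive term, when the optimal path is unique (Theorem 5). Its rates are known \cite{ZLW19}. Our contribution is a proof in which one scalar inequality replaces the stability analysis.

We do not treat the further statements of \cite{ZCW16} on known gaps, memory-bounded attackers, partly attacked networks, multi-path probing and implementation.

Section II reviews earlier work, and Section III fixes the model. Sections IV and V state the results for the two algorithms. Section VI gives the counterexamples. Sections VII and VIII contain the proofs, which use no outside result on bandits. Section IX concludes.

\section{Related Work}
Exponential weights were applied to adversarial SPR with link measurements by Gy\"orgy \emph{et al.} \cite{GLLO07}. For such \emph{combinatorial semi-bandits}, the worst-case optimal regrets have order $\sqrt{knt}$ against an adversary \cite{ABL14} and $nk\ln t/\delta_{\min}$ on stochastic links \cite{KWAS15}, where $\delta_{\min}$ is the smallest positive gap of a path. The search for one algorithm that serves both regimes began with Bubeck and Slivkins \cite{BS12}. Two later approaches concern us.

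The first is EXP3++, due to Seldin and Slivkins \cite{SS14}, of which \cite{ZCW16} is the version for paths. Seldin and Lugosi \cite{SL17} improved its bound with a more elaborate gap estimator. The rate $\ln^2t/t$ already appears in these analyses \cite{SS14,ZCW16} as a lower bound on the adaptive rate. We use it as the whole schedule. Exploring slightly more than logarithmically to cope with an unknown gap is a familiar device for stochastic bandits \cite{VLZ13}. Mourtada and Ga\"iffas \cite{MG19} showed that, under full information, exponential weights adapt to a gap without estimating it. An exponential supermartingale like the one in our Lemma 1 is used in \cite{HCV26} when the observation probabilities have a constant lower bound. Our proof of Theorem 1 is the standard one \cite{BC12}, shortened and included for completeness.

The second approach follows a regularized leader and bounds the regret in terms of itself. This \emph{self-bounding} argument is due to Wei and Luo \cite{WL18} and Zimmert and Seldin \cite{ZS21}. Zimmert, Luo and Wei \cite{ZLW19} extended it to semi-bandits with a unique optimum. Theirs is the simplest earlier proof for paths that we know. It combines two regularizers, shifts the loss estimates, passes to convex conjugates, and bounds penalty and stability by different functions on and off the optimal path. Lee and Orabona \cite{LO25} simplified the case $k=1$, using a local-norm lemma and a loss shift. Removing uniqueness in this approach takes substantial extra work even for $k=1$ \cite{Ito21,JLL23}.

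Theorem 5 takes the self-bounding argument from these works, and takes from \cite{ZLW19} the idea of regularizing both ends of $[0,1]$. It does so with the single function $\sqrt{x(1-x)}$, which is known as a splitting criterion for decision trees \cite{KM99}. We are not aware of an earlier use of it for this problem. Its Bregman divergence is an explicit square, and it bounds both penalty and stability. Conjugates, local norms and shifts are therefore unnecessary. We do not recover the finer instance-dependent constants of \cite{ZLW19}.

\section{Problem Formulation}
\subsection{Network Model}
The network is a directed acyclic graph with a set $E$ of $n\ge2$ links. Parallel links are allowed. Let $\cP$ be the set of $N$ candidate paths from the source to the destination. Each path has at most $k\le n$ links, so $N\le n^k$. For $f:E\to\mathbb R$ and $A\subseteq E$ we write $f(A)=\sum_{e\in A}f(e)$.

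Every link $e$ lies on some path, and we fix a \emph{covering path} $C(e)\in\cP$ through it. The algorithm in \cite{ZCW16} is set up under the following condition, which we assume only where we say so.

\smallskip
\noindent\textbf{(A)} All paths have $k$ links, and the distinct covering paths partition $E$.

\subsection{Problem Description}
In slot $t$ the environment fixes losses $\ell_t:E\to[0,1]$. The source draws a path $\bI_t$ with fresh randomness, pays $\ell_t(\bI_t)$, and observes $\ell_t(e)$ for $e\in\bI_t$. Its regret is
\[
R(t)=\max_{\bj\in\cP}\ \E\sum_{s=1}^t\big(\ell_s(\bI_s)-\ell_s(\bj)\big).
\]
Let $p_t(e)$ be the probability that $e\in\bI_t$, given the past. Both algorithms use the estimates
\[
\tl_t(e)=\frac{\ell_t(e)\mathbf 1\{e\in\bI_t\}}{p_t(e)},\qquad \tL_t=\sum_{s=1}^t\tl_s .
\]
Write $\E_t$ for expectation over the draw of $\bI_t$ alone. By the definition and the Cauchy--Schwarz inequality,
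\begin{equation}\label{eq:mom}
\E_t\tl_t(A)=\ell_t(A),\qquad \E_t\tl_t(A)^2\le\sum_{e\in A}\frac{|A|}{p_t(e)} .
\end{equation}

\subsection{The Regimes of Network Environments}
\subsubsection{Adversarial Regime}
The vector $\ell_t$ may depend on the past in any way. This includes all other regimes.

\subsubsection{Stochastic Regime}
The vectors $\ell_t$ are independent of the past and have a common mean $\mu$. Links may be correlated within a slot. Fix a link $e^*$ and a path $\bi^*$ of least mean, neither necessarily unique. The \emph{link gaps} and \emph{path gaps} are
\[
\Delta(e)=\mu(e)-\mu(e^*),\qquad \delta(\bi)=\mu(\bi)-\mu(\bi^*).
\]
Their smallest positive values are $\Delta_{\min}$ and $\delta_{\min}$. We have $\Delta(e)\le1$, $\delta(\bi)\le k$ and $R(t)=\sum_{s\le t}\E\,\delta(\bI_s)$.

\subsubsection{Contaminated Stochastic Regime}
An attacker overwrites the losses of a stochastic environment at slot-link pairs, and with values, that are fixed in advance. Each $\ell_t$ is still independent of the past. Gaps refer to the original means.

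\section{Single-Source Adaptive SPR without Gap Estimation}
\subsection{Probing on a Fixed Schedule}
Algorithm 1 restates AOSPR-EXP3++. Its parameters are a learning rate $\eta_t$ and exploration parameters $\xi_t(e)\ge0$, which may depend on the past. Under (A), its sampling rule is the one in \cite{ZCW16}.

\begin{algorithm}
\caption{AOSPR-EXP3++ \cite{ZCW16}}
\begin{algorithmic}
\FOR{slot $t=1,2,\dots$}
\STATE 1: Set $\beta_t=\frac12\sqrt{\frac{\ln n}{tn}}$ and $\eps_t(e)=\min\{\frac1{2n},\beta_t,\xi_t(e)\}$.
\STATE 2: Let $q_t$ be the distribution on $\cP$ with $q_t(\bi)$ proportional to $\exp(-\eta_t\tL_{t-1}(\bi))$.
\STATE 3: Take $\bI_t=C(e)$ with probability $\eps_t(e)$, for each link $e$. With the remaining probability, draw $\bI_t$ from $q_t$.
\STATE 4: Observe the links of $\bI_t$ and update $\tL_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $c\ge18$. The schedule of \cite{ZCW16} is
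\begin{equation}\label{eq:old}
\xi_t(e)=\frac{c\ln^2t}{t\,\hat\Delta_{t-1}(e)^2},
\end{equation}
where $\hat\Delta_t(e)=\min\{1,(\tL_t(e)-\min_{e'}\tL_t(e'))/t\}$ and $1/0=\infty$. Ours is
\begin{equation}\label{eq:new}
\xi_t(e)=\frac{c\ln^2t}{t}.
\end{equation}
Both apply for $t\ge2$, and we set $\xi_1(e)=\infty$. Let $t^*$ be the least integer $t\ge2$ with $t\ge4c^2n\ln^4t/\ln n$, and put
\[
T(u)=\max\big\{t^*,\lceil\exp(1/u^2)\rceil\big\}.
\]
In this notation, the stochastic bound stated in \cite[Thm.~4]{ZCW16} is
\begin{equation}\label{eq:claim}
R(t)\le\sum_{e:\Delta(e)>0}\Big[O\Big(\frac{k\ln^3t}{\Delta(e)}\Big)+\Delta(e)T(\Delta(e))\Big],
\end{equation}
with the short form
\begin{equation}\label{eq:short}
R(t)\le O(nk\ln^3t/\Delta_{\min})+nT(\Delta_{\min}).
\end{equation}

\subsection{Performance Results in Different Regimes}
\subsubsection{Adversarial Regime}
The first bound is that of \cite[Thm.~1]{ZCW16}.

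\stmt{Theorem 1} For $\eta_t=\beta_t$ and any $\xi_t(e)\ge0$, Algorithm 1 satisfies, for all $t$,
\[
R(t)\le4k\sqrt{tn\ln n}.
\]

\subsubsection{Stochastic Regime}
Define two constants of the instance,
\[
\Gamma=\sum_{e\in E}\delta(C(e)),\qquad K=\sum_{\bi:\delta(\bi)>0}\delta(\bi)\,T\big(\delta(\bi)/k\big).
\]

\stmt{Theorem 2} For $\eta_t\ge\beta_t$ and the schedule \eqref{eq:new}, Algorithm 1 satisfies in the stochastic regime, for all $t$,
\[
R(t)\le\Gamma\,(1+c\ln^3t)+K .
\]
Here $\Gamma\le nk$ always, and $\Gamma\le k\sum_e\Delta(e)$ under (A).
\medskip

Since $\Delta(e)\le1$, the leading term is within that of \eqref{eq:claim} under (A), and within that of \eqref{eq:short} on every network. With $\eta_t=\beta_t$, Theorems 1 and 2 hold for one algorithm, which knows neither the regime, nor the gaps, nor the horizon.

For $k=1$, the constant $K$ is exactly the additive term of \eqref{eq:claim}. For longer paths it can be exponential in $k^2$. A shift of the schedule makes the constant polynomial in the network size, at the price of a higher power of the gap in the exponent.

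\stmt{Corollary 1} Replace $\ln t$ by $a+\ln t$ in \eqref{eq:new}, where $a=k^4+k\ln n$. Then, in the setting of Theorem 2 and for fixed $c$,
\[
R(t)\le4c\,\Gamma\ln^3t+k\exp\big(1/(4\delta_{\min}^4)\big)+n^{O(1)} .
\]

The published schedule also attains the leading term of \eqref{eq:claim} when no link is probed along a path that is much worse than the link itself.

\stmt{Theorem 3} Suppose that $\delta(C(e))\le k\Delta(e)$ for every link. For $\eta_t\ge\beta_t$ and the schedule \eqref{eq:old}, Algorithm 1 satisfies in the stochastic regime
\[
R(t)\le\sum_{e:\Delta(e)>0}\Big[\frac{17ck\ln^3t}{\Delta(e)}+\Delta(e)T(\Delta(e))\Big]+K .
\]
For $k=1$ the hypothesis always holds, and $K$ may be omitted.
\medskip

\subsubsection{Contaminated Stochastic Regime}
As in \cite{ZCW16}, performance here is measured by the original gaps.

\stmt{Theorem 4} Let $\zeta\in[0,1/2)$ and let $\tau\ge1$ be an integer. Suppose that for all $t\ge\tau$ and all paths with $\delta(\bi)>0$,
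\[
\sum_{s\le t}\E[\ell_s(\bi)-\ell_s(\bi^*)]\ge(1-2\zeta)\,t\,\delta(\bi).
\]
With the parameters of Theorem 2, the sum $\sum_{s\le t}\E\,\delta(\bI_s)$ obeys the bound of that theorem, where $T(\delta(\bi)/k)$ in $K$ is replaced by $\max\{\tau+1,\,T((1-2\zeta)\delta(\bi)/k)\}$.
\medskip

For $k=1$ the hypothesis follows from the contamination budget of \cite{ZCW16}. For $k>1$ it limits the contamination of whole paths, whereas \cite{ZCW16} limits that of each link.

\section{Accelerated SPR Algorithm}
The factor $\ln^3t$ and the constant $K$ come from forced exploration and exponential weights. Algorithm 2 uses neither. Identify each path with its indicator vector, let $X\subseteq[0,1]^E$ be the convex hull of $\cP$, and put
\[
h(x)=\sqrt{x(1-x)},\qquad H(p)=\sum_{e\in E}h(p(e)).
\]
When $\cP$ contains all source-destination paths, $X$ is the set of unit flows, and Step 2 is a flow decomposition.

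\begin{algorithm}
\caption{SPR with a Symmetric Regularizer}
\begin{algorithmic}
\FOR{slot $t=1,2,\dots$}
\STATE 1: Let $p_t$ minimize $\langle\tL_{t-1},p\rangle-2\sqrt t\,H(p)$ over $p\in X$.
\STATE 2: Draw a path $\bI_t$ whose mean is $p_t$.
\STATE 3: Observe the links of $\bI_t$ and update $\tL_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the stochastic regime, let $\delta_e$ be the least gap of a path $\bi$ such that $e$ lies in the symmetric difference $\bi\triangle\bi^*$. If there is no such path, set $\delta_e=\infty$.

\stmt{Theorem 5} Algorithm 2 satisfies the following for all $t$.

\emph{(a)} In the adversarial regime,
\[
R(t)\le4\sqrt{k(n-1)t}\le4k\sqrt{tn\ln n}.
\]

\emph{(b)} In the stochastic regime with a unique optimal path,
\[
R(t)\le\sum_{e\in E}\frac{18k(1+\ln t)}{\delta_e}\le\frac{18nk(1+\ln t)}{\delta_{\min}} .
\]

The analysis in \cite{ZCW16} writes the regret as a sum of link gaps \cite[Eq.~(2)]{ZCW16}, which presumes that $\delta(\bi)=\sum_{e\in\bi}\Delta(e)$. In that case $\delta_{\min}\ge\Delta_{\min}$. Part (b) then improves \eqref{eq:short} by a factor $\ln^2t$ and removes its additive term. None of our theorems presumes this identity.

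\section{Why the Published Bound Must Be Amended}
Both examples below have deterministic losses and a unique optimal path. They satisfy (A) and $\delta(\bi)=\sum_{e\in\bi}\Delta(e)$, and they have $\Delta_{\min}=1$.

\stmt{Proposition 1} Fix $c\ge18$ and run Algorithm 1 with $\eta_t=\beta_t$.

\emph{(a)} On a network with four links, the schedule \eqref{eq:old} gives $R(t)=\Omega(\sqrt t)$.

\emph{(b)} For every large $k$ there are a network with $n=3k$ links and a time $t_0=\Theta(n^3/\ln n)$ such that $R(t_0)\ge t_0/6$ for every schedule. The bound \eqref{eq:short} at $t_0$ is only $O(n^2\ln^3n)$.

\begin{IEEEproof}
(a) Take two disjoint paths of two links each. One link has loss $1$ and the others have loss $0$. Let $e$ be the lossless link of the worse path. Then $\hat\Delta_t(e)=0$ for all $t$, so $\eps_t(e)=\min\{1/8,\beta_t\}$. The worse path is used with at least this probability in every slot.

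(b) Take one path of $k$ links. In parallel with it, put a chain of $k$ stages, each made of two parallel links. The two links of the first stage have loss $1$, and all other links have loss $0$. Let $m_t$ be the smaller value of $\tL_t$ on the two lossy links. Let $t_0$ be the largest integer with $6t_0\beta_{t_0}\le(k-1)\ln2$, so that $t_0=\Theta(n^3/\ln n)$.

Suppose that $t\le t_0$ and $m_{t-1}\le6(t-1)$. The paths through a link attaining $m_{t-1}$ have total weight $2^{k-1}\exp(-\beta_tm_{t-1})\ge1$. This is at least the weight of the optimal path, and at least the total weight through the other lossy link. So this link has probability at least $1/3$ under $q_t$, and at least $1/6$ overall. Hence slot $t$ costs at least $1/6$ in expectation, and $m_t\le6t$. The claim follows by induction. Finally, $T(1)=O(n\ln^3n)$.
\end{IEEEproof}

\section{Proofs of Regrets in Different Regimes for Algorithm 1}
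\subsection{The Adversarial Regime}
\begin{IEEEproof}[Proof of Theorem 1]
Define
\[
\Phi_s(\eta)=-\frac1\eta\ln\Big(\frac1N\sum_{\bi}\exp(-\eta\tL_s(\bi))\Big).
\]
By the power mean inequality, $\Phi_s$ is nonincreasing in $\eta$. From $\ln u\le u-1$ and $\exp(-u)\le1-u+u^2/2$ for $u\ge0$,
\begin{align*}
\Phi_s(\beta_s)-\Phi_{s-1}(\beta_s)
&=-\frac1{\beta_s}\ln\sum_{\bi}q_s(\bi)\exp(-\beta_s\tl_s(\bi))\\
&\ge\sum_{\bi}q_s(\bi)\Big(\tl_s(\bi)-\frac{\beta_s}2\tl_s(\bi)^2\Big).
\end{align*}
Since $\beta_s$ decreases and $\Phi_0=0$, the left sides sum to at most $\Phi_t(\beta_t)\le\tL_t(\bj)+(\ln N)/\beta_t$, for every path $\bj$.

Exploration has total probability at most $1/2$, so $p_s(e)\ge\frac12\sum_{\bi\ni e}q_s(\bi)$. Then \eqref{eq:mom} gives $\E_s\sum_{\bi}q_s(\bi)\tl_s(\bi)^2\le2kn$. Exploration itself adds at most $kn\beta_s$ to the expected loss of slot $s$. Taking expectations and using $\sum_{s\le t}s^{-1/2}\le2\sqrt t$,
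\[
R(t)\le\frac{k\ln n}{\beta_t}+2kn\sum_{s\le t}\beta_s\le4k\sqrt{tn\ln n}.
\]
This is the stated bound.
\end{IEEEproof}

\subsection{The Stochastic Regime}
Let $\ueps_t$ be the value of $\eps_t(e)$ under \eqref{eq:new}. It is nonincreasing, because $c\ln^2t/t$ exceeds $1/4$ for $2\le t\le8$ and decreases afterwards. Both schedules give $p_t(e)\ge\eps_t(e)\ge\ueps_t$.

We have $t^*>\exp(4)$, and $t/\ln^4t$ increases beyond that point. So the inequality defining $t^*$ holds for all $t\ge t^*$. It is equivalent to $c\ln^2t/t\le\beta_t$. It also gives $t\ge\sqrt n$ and then $t\ge n\ln n$, that is, $\beta_t\le1/(2n)$. Thus $\ueps_t=c\ln^2t/t$ for $t\ge t^*$.

\stmt{Lemma 1} Use either schedule, and let each $\ell_s$ be independent of the past. Let $A$ and $B$ be sets of at most $m$ links, let $d>0$, and let $t\ge T(d/m)$. Suppose that
\[
\sum_{s<t}\E[\ell_s(A)-\ell_s(B)]\ge(t-1)d .
\]
Put $Z=\tL_{t-1}(A)-\tL_{t-1}(B)$ and $\theta=\ueps_td/(4m^2)$. Then $\theta\le\beta_t$ and
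\[
\E\exp(-\theta Z)\le\exp\big(-(t-1)\theta d/2\big)\le t^{-2}.
\]

\begin{IEEEproof}
The hypothesis forces $d\le m$, so $\theta\le\ueps_t/m\le\beta_t$. For $s<t$ let $Y_s=\tl_s(B)-\tl_s(A)$. Since $p_s(e)\ge\ueps_t$, we have $\theta Y_s\le1$. Also $Y_s^2\le\tl_s(A)^2+\tl_s(B)^2$, so \eqref{eq:mom} gives
\[
\theta^2\,\E_sY_s^2\le2\theta^2m^2/\ueps_t=\theta d/2 .
\]
Now $\exp(y)\le1+y+y^2$ for $y\le1$, and $1+u\le\exp(u)$. Therefore
\[
\E[\exp(\theta Y_s)\mid\text{past}]\le\exp\Big(\frac{\theta d}2-\theta\,\E[\ell_s(A)-\ell_s(B)]\Big).
\]
The right side is deterministic. Multiplying over $s<t$ gives the first inequality. The second follows from
\[
\frac{(t-1)\theta d}2=\frac{t-1}t\cdot\frac c8\cdot\frac{d^2\ln t}{m^2}\cdot\ln t\ge2\ln t,
\]
as $t\ge9$, $c\ge18$ and $\ln t\ge m^2/d^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
Let $\delta(\bi)>0$ and $t\ge T(\delta(\bi)/k)$. Apply Lemma 1 with $A=\bi$, $B=\bi^*$, $m=k$ and $d=\delta(\bi)$. Since $0<\theta\le\eta_t$,
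\[
q_t(\bi)\le\min\{1,\exp(-\eta_tZ)\}\le\exp(-\theta Z).
\]
Hence $\E q_t(\bi)\le t^{-2}$. Each earlier slot contributes at most $1$, so $\sum_{s\ge1}\E q_s(\bi)\le T(\delta(\bi)/k)$. Adding the cost of exploration, we obtain for either schedule
\begin{equation}\label{eq:split}
R(t)\le K+\sum_{e\in E}\delta(C(e))\sum_{s\le t}\E\,\eps_s(e).
\end{equation}
Under \eqref{eq:new}, the inner sum is at most $1+c\ln^3t$.

Clearly $\Gamma\le nk$. Under (A) we have $\mu(\bi^*)\ge k\mu(e^*)$, so $\delta(\bi)\le\sum_{e\in\bi}\Delta(e)$. The covering paths partition $E$, and each occurs $k$ times in $\Gamma$. Thus $\Gamma\le k\sum_e\Delta(e)$.
\end{IEEEproof}

This completes the proof of the main result. The remaining statements about Algorithm 1 reuse Lemma 1.

\begin{IEEEproof}[Proof of Corollary 1]
Replace $\ln t$ by $a+\ln t$ in the definition of $t^*$ as well. Then $t^*=n^{O(1)}$, and the facts about $\ueps_t$ hold with the same replacement. Let $t_1=\max\{t^*,\lceil\exp(1/(4\delta_{\min}^4))\rceil\}$. For $t\ge t_1$,
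\[
a+\ln t\ge k^4+1/(4\delta_{\min}^4)\ge k^2/\delta_{\min}^2 .
\]
The two preceding proofs now give $\E q_t(\bi)\le\exp(-2a)t^{-2}\le t^{-2}/N$ for every suboptimal path. So the draws from $q_t$ cost at most $k/t^2$ in each slot $t\ge t_1$, and at most $kt_1$ in total. Exploration costs at most $\Gamma(1+c(a+\ln t)^3)$, and $(a+\ln t)^3\le4a^3+4\ln^3t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 3]
Let $d=\Delta(e)>0$ and $t\ge T(d)$. Apply Lemma 1 with $A=\{e\}$, $B=\{e^*\}$ and $m=1$. If $\hat\Delta_{t-1}(e)<d/4$, then $Z<(t-1)d/4$. By Markov's inequality, this has probability at most $\exp(-(t-1)\theta d/4)\le1/t$. Hence
\[
\E\,\eps_t(e)\le\frac{16c\ln^2t}{td^2}+\frac1t\le\frac{17c\ln^2t}{td^2}.
\]
In earlier slots $\eps_s(e)\le1/(2n)$. So the inner sum in \eqref{eq:split} is at most $17c\ln^3t/d^2+T(d)/(2n)$. Multiply by $\delta(C(e))\le kd$ and use $k\le n$. Links with $\Delta(e)=0$ contribute nothing.

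For $k=1$, the link $e$ is used in slot $s$ with probability at most $\min\{1,\E q_s(e)+\E\,\eps_s(e)\}$. The slots before $T(d)$ therefore need to be counted only once, which removes $K$.
\end{IEEEproof}

\subsection{The Contaminated Stochastic Regime}
\begin{IEEEproof}[Proof of Theorem 4]
Lemma 1 does not require equal means in different slots. Repeat the proof of Theorem 2 with $d=(1-2\zeta)\delta(\bi)$ and $t\ge\max\{\tau+1,T(d/k)\}$.
\end{IEEEproof}

\section{Proof of Regret for the Accelerated SPR Algorithm}
This section is independent of Section VII. For $0<x<1$ and $0\le y\le1$, let
\[
D(y,x)=h(x)+h'(x)(y-x)-h(y).
\]

\stmt{Lemma 2} For all $g\ge0$ and $\lambda>0$,
\[
g(x-y)-\lambda D(y,x)\le2g^2x\,h(x)/\lambda .
\]

\begin{IEEEproof}
Put $u=\sqrt{x(1-y)}$ and $v=\sqrt{y(1-x)}$. Since $h'(x)=(1-2x)/(2h(x))$ and $uv=h(x)h(y)$,
\[
D(y,x)=\frac{x+y-2xy}{2h(x)}-h(y)=\frac{(u-v)^2}{2h(x)} .
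\]
If $y\ge x$, the left side of the lemma is at most $0$. Otherwise $v\le u\le\sqrt x$, so $x-y=u^2-v^2\le2\sqrt x\,(u-v)$. With $w=u-v$, the left side is at most $2g\sqrt x\,w-\lambda w^2/(2h(x))$. The maximum of this quadratic in $w$ is $2g^2x\,h(x)/\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 5]
A link that lies on every path has $p(e)=1$ throughout $X$. We omit such links from the sums over $e$ below. Every other link has $0<p_t(e)<1$. Indeed, $h$ has infinite slope at $0$ and $1$, so otherwise a small step toward the average of all paths would lower the objective.

Let $\lambda_s=2\sqrt s$, and define
\[
F_s(p)=\langle\tL_{s-1},p\rangle-\lambda_sH(p),
\]
\[
\Psi_s=\min_{p\in X}\big\{\langle\tL_s,p\rangle-\lambda_sH(p)\big\}.
\]
First-order optimality of $p_s$ gives, for all $p\in X$,
\[
F_s(p)\ge F_s(p_s)+\lambda_s\sum_eD(p(e),p_s(e)).
\]
Add $\langle\tl_s,p\rangle$ to both sides, apply Lemma 2 to each link, and minimize over $p$. This yields
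\[
\Psi_s\ge F_s(p_s)+\langle\tl_s,p_s\rangle-\frac2{\lambda_s}\sum_e\tl_s(e)^2p_s(e)h(p_s(e)).
\]
By \eqref{eq:mom}, the last sum has conditional mean at most $H(p_s)$. By the definition of $\Psi_{s-1}$,
\[
F_s(p_s)\ge\Psi_{s-1}-(\lambda_s-\lambda_{s-1})H(p_s).
\]
Finally, $\Psi_0=0$, and $\Psi_t\le\tL_t(\bj)$ for every path $\bj$ because $H(\bj)=0$. Summing over $s$ and taking expectations,
\begin{equation}\label{eq:master}
R(t)\le\sum_{s\le t}\Big(\lambda_s-\lambda_{s-1}+\frac2{\lambda_s}\Big)\E H(p_s).
\end{equation}

(a) The coefficients in \eqref{eq:master} sum to at most $4\sqrt t$. Every $p\in X$ has $1\le p(E)\le k$. So the Cauchy--Schwarz inequality gives
\[
H(p)^2\le p(E)\big(n-p(E)\big)\le k(n-1).
\]
The second inequality in (a) follows from $n-1\le n\ln n$.

(b) Given the past, the probability that $e\in\bI_s\triangle\bi^*$ is $p_s(e)$ or $1-p_s(e)$. In both cases it is at least $h(p_s(e))^2$. The set $\bI_s\triangle\bi^*$ has at most $2k$ links, and each has $\delta_e\le\delta(\bI_s)$. With $G=\sum_e1/\delta_e$, the Cauchy--Schwarz inequality gives
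\[
H(p_s)^2\le G\sum_e\delta_e\,h(p_s(e))^2\le2kG\,\E_s\delta(\bI_s).
\]
The $s$-th coefficient in \eqref{eq:master} is at most $3/\sqrt s$, and $R(t)\ge0$. One more use of the Cauchy--Schwarz inequality gives
\[
R(t)^2\le\sum_{s\le t}\frac9s\,\sum_{s\le t}\E\big[H(p_s)^2\big]\le18kG(1+\ln t)\,R(t).
\]
Hence $R(t)\le18kG(1+\ln t)$. Since $\bi^*$ is the only optimal path, $G\le n/\delta_{\min}$.
\end{IEEEproof}

\section{Conclusion and Future Works}
AOSPR-EXP3++ attains root-$t$ regret under attack and $\ln^3t$ regret on stochastic links without estimating any gap. A fixed probing schedule and one exponential moment suffice, also when optimal paths are tied. When the optimal path is unique, the regularizer $\sqrt{x(1-x)}$ gives the worst-case optimal orders in both regimes from one scalar inequality. For tied paths and $k>1$, our additive constant is larger than the one printed in \cite{ZCW16}. Proposition 1 shows that some increase is unavoidable for Algorithm 1. We do not know whether Algorithm 2 keeps a bound of order $nk\ln t/\delta_{\min}$ in the presence of ties.

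\end{document}
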